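\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Spontaneous onset of parallel processing in immune networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this work we study how a diluted network of B and T lymphocytes relaxes from a configuration that carries no information on its stored patterns. There are $H$ helper clones and $B$ random patterns with a fixed fraction $d\in(0,1)$ of blank entries. The dynamics is noiseless, $B\to\infty$ with $B\le H^{1/12}$, and all results hold with high probability. For $d\le 2/5$ we prove that the network ends in the parallel state, up to $o(H)$ helpers: the pattern with the $k$th largest initial overlap acquires overlap $(1-d)d^{k-1}+o(1)$. If links are then deleted in finitely many steps, the network follows the parallel state up to any $d<1/2$, and $1/2$ is sharp. From an uninformed start, some pattern acquires a macroscopic overlap if and only if $d<2/3$. When moreover $B\ge\log^2H$, this happens abruptly, at a time asymptotic to $3(1-d)B/[2(2-3d)\log B]$.
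\end{abstract}

\maketitle

\section{Introduction}

An organism is rarely exposed to one pathogen at a time. Its adaptive immune system has to expand several B clones together, and the instructions come from a single population of helper T cells, through eliciting and suppressive cytokines. Statistical mechanics allows one to ask whether such a division of labour can arise from pairwise signalling alone.

Agliari, Barra, Bartolucci, Galluzzi, Guerra and Moauro \cite{source} (see also \cite{prl}) proposed a mechanism. Each B clone is wired to a random fraction $1-d$ of the helper clones. Integrating out the B clones leaves a Hopfield network whose patterns have blank entries. In its \emph{parallel state}, one pattern commands all the helpers it is wired to, a second commands those it can reach among the rest, and so on, which gives the overlaps $(1-d)d^{k-1}$. Those authors found this state to be stable at zero noise up to a dilution tending to $1/2$. They supported the picture with simulations, using random starts and a progressive, ``Markovian'' deletion of links. Later work has treated fast noise \cite{noise}, extensive load at extreme dilution \cite{sat}, learning \cite{learn} and three-state neurons \cite{beg}.

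That the parallel state is stable does not show that the network finds it. Hebbian networks have many spurious minima \cite{ags,gayrard}, and a noiseless dynamics stops in the first minimum it meets. Classical convergence theorems such as \cite{kp} start close to a stored pattern. For the network of \cite{source} at fixed $d>0$ we know only of numerical evidence \cite{source,learn} that the hierarchy builds itself.

Here we prove that it does, at zero noise, when $d\le2/5$ and the number $B$ of patterns diverges no faster than $H^{1/12}$, where $H$ is the number of helper clones. This includes the regime $B\sim\log H$ of \cite{source}. The network first spreads its signal over a cloud of small overlaps. Patterns then leave the cloud one at a time, in the order of their microscopic initial overlaps, and after each departure the cloud re-forms on the helpers that are still free. Markovian dilution carries the resulting state to every $d<1/2$. The cloud releases a pattern exactly when $d<2/3$.

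Several ingredients are borrowed. Flow equations for finitely many overlaps are classical \cite{cr}. The amplification of the largest coordinate by a fourth cumulant is familiar from independent component analysis and tensor decomposition \cite{dl,tensor,ricci}, and one-at-a-time recovery occurs in multi-spiked tensor models \cite{bgp}. Lemma \ref{rigid} adapts Kalai's three-voter argument \cite{kalai}. Two difficulties are specific to the present problem. The cloud must remember its initial ranking through an unbounded number of rearrangements of the network. Also, the drift is discontinuous, and its arithmetic irregularities may be larger than the cubic term that drives the process.

The paper is organized as follows. Section II gives the model and the results, and Sec.~III reduces the dynamics to a flow for the overlaps. In Sec.~IV we follow the cascade of recruitments, in Sec.~V we raise the dilution, and Sec.~VI contains a summary. Two technical proofs are in the appendices.

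\section{The model: dynamics and results}

The helpers have states $h_i=\pm1$, $i\le H$. The entries $\xi_i^\mu$, $\mu\le B$, are independent, equal to $0$ with probability $d$ and to $\pm1$ with probability $p/2$ each, where $p=1-d$. With $\xi_i=(\xi_i^1,\dots,\xi_i^B)$, the overlaps and local fields are
\[
m=\frac1H\sum_i\xi_ih_i,\qquad \varphi_i=\frac1H\sum_{j\ne i}(\xi_i\cdot\xi_j)h_j .
\]
Each helper has a Poisson clock of rate one. When it rings, $h_i$ becomes $\sign\varphi_i$, and it is unchanged if $\varphi_i=0$. A flip raises $H|m|^2/2$ by $2|\varphi_i|$, where $|\cdot|$ is the Euclidean norm. Hence $|m(t)|$ never decreases and the process stops at a fixed point $h(\infty)$.

Throughout, $d\in(0,1)$ is fixed and
\begin{equation}\label{regime}
B\to\infty,\qquad B\le H^{1/12}.
\end{equation}
The start is \emph{uninformed}: $h(0)$ is independent of the patterns, for instance uniformly random. We relabel the patterns and change their signs so that $m_1(0)\ge m_2(0)\ge\dots\ge0$, which does not affect the dynamics. In the parallel state, $h_i^*$ is the first non-blank entry of $\xi_i$ (arbitrary if there is none). We regard $\mathbb R^B$ as a subspace of $\ell^2$ and set
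\[
m^*_k=pd^{k-1}\quad(k\ge1),\qquad |m^*|^2=\frac p{1+d},\qquad T_B=\frac{3(1-d)}{2(2-3d)}\,\frac B{\log B}\quad(d<2/3).
\]
Constants $c,C>0$ depend only on $d$, and ``w.h.p.'' means with probability tending to one, over the patterns and the dynamics.

\begin{theorem}\label{main}
Assume (\ref{regime}) and $0<d\le2/5$. Then w.h.p.
\[
|m(\infty)-m^*|=o(1),\qquad \#\{i:h_i(\infty)\ne h_i^*\}=o(H).
\]
If also $B\ge\log^2H$, then w.h.p.\ there is a time $t_1=(1+o(1))T_B$ such that $\sup_{t\ge t_1}|m(t)-m^*|=o(1)$, and $|m_k(t_1)/m_k^*-1|\le0.03$ for all $k\le c\log B$.
\end{theorem}

In \emph{Markovian dilution} one fixes $d_1<\dots<d_n$ and relaxes the network at $d_1$ from an uninformed start. To pass from $d_j$ to $d_{j+1}$, one erases each remaining entry independently with probability $(d_{j+1}-d_j)/(1-d_j)$, and relaxes again from the current configuration.

\begin{theorem}\label{markov}
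Assume (\ref{regime}). If $0<d_1\le2/5$ and $d_n<1/2$, the first assertion of Theorem \ref{main} holds at the end of Markovian dilution, with $d=d_n$ and the ranking fixed at the start. For $d>1/2$, w.h.p.\ no fixed point has overlaps within distance $c$ of $m^*$.
\end{theorem}

\begin{theorem}\label{thr}
Assume (\ref{regime}) and an uninformed start. If $0<d<2/3$, then w.h.p.\ $\max_\mu|m_\mu(\infty)|\ge c$. If also $B\ge\log^2H$, then for each $\delta>0$, w.h.p., $\max_\mu|m_\mu(t)|$ is $o(1)$ uniformly for $t\le(1-\delta)T_B$ and is at least $c$ for all $t\ge(1+\delta)T_B$. If $2/3\le d<1$, then w.h.p.\ $\sup_t\max_\mu|m_\mu(t)|=o(1)$.
\end{theorem}

The condition $B\to\infty$ matters. For $B=3$, the self-consistency map $m\mapsto\E[\xi\sign(\xi\cdot m)]$ sends the whole cone $m_2+m_3>m_1>m_2>m_3>0$ to the point $(p-p^3/2,\ pd+p^3/2,\ pd^2+p^3/2)$. This spurious state lies in the same cone, and a fixed fraction of random starts falls into that cone.

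\section{From helpers to overlaps: the flow}

From now on $\xi=(\xi^1,\dots,\xi^B)$ is a fresh row of entries, $Z$ is a standard Gaussian, and $\E,\mathbb P$ refer to these only. Put
\[
L=\log B,\quad \gamma=\sqrt{2/\pi},\quad G(z)=e^{-z^2/2},\quad \eta=H^{-1/6}\le B^{-2},\quad N(x)=\E|\xi\cdot x| .
\]
The convex set $\Z=\{\E[\xi g(\xi)]:|g|\le1\}$ lies in the unit ball and has support function $N$. In particular
\begin{equation}\label{supp}
N(x)\ge|x|^2-|x|\dist(x,\Z).
\end{equation}
Call $g$ \emph{adapted} to $x$ if $|g|\le1$ and $g=\sign(\xi\cdot x)$ whenever $|\xi\cdot x|>\eta$. These notions are invariant under signed permutations, so the ranking of the patterns is harmless.

The initial overlaps are microscopic, and we magnify them. For $r_0\in[\sqrt{B/H},1]$ let
\[
r(t)=1-(1-r_0)e^{-t},\qquad \bar t=t+\log(r/r_0)\in[t,\,t+\log H].
\]
A dot denotes the right derivative with respect to $\bar t$.

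\begin{lemma}\label{flow}
For any initial configuration, even one depending on the patterns, the following holds w.h.p. The dynamics stops before $t=H^3$. There is a continuous, piecewise smooth path $x$ with $x(0)=m(0)/r_0$ such that, for each $t\le H^3$,
\[
|m/r-x|\le\eta,\qquad |\dot x+x-\E[\xi g]|\le\eta\quad\text{for some $g$ adapted to $x$}.
\]
Moreover, every configuration has $\dist(m,\Z)\le\eta$, and every fixed point has $|m-\E[\xi g]|\le\eta$ for some $g$ adapted to $m$.
\end{lemma}

The proof is in Appendix A. We always have $|x(0)|\le2$, hence $|x|\le2$. The vector $f=\dot x+x$ therefore satisfies
\begin{equation}\label{subg}
\dist(f,\Z)\le\eta,\qquad f\cdot x\ge N(x)-4\eta .
\end{equation}

\begin{lemma}\label{mono}
Suppose $e^{-\bar t_1}\dist(x(0),\Z)=o(1)$. Then, uniformly from $\bar t_1$ until $t=H^3$, we have $\dist(x,\Z)=o(1)$ and $|x|\ge|x(\bar t_1)|-o(1)$.
\end{lemma}

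\pf By convexity, $\dist(x,\Z)\le e^{-\bar t}\dist(x(0),\Z)+\eta$. By (\ref{supp}) and (\ref{subg}), $x\cdot\dot x\ge-2\dist(x,\Z)-4\eta$. While $t\le L$ we have $\bar t\le2\log H$, so $|x|^2$ loses only $o(1)$ after $\bar t_1$ in this period. For $t\ge L$ we have $|m-x|=o(1)$, and $|m|$ never decreases. \epf

For an uninformed start take $r_0=\gamma^{-1}\sqrt{B/H}$ and put $z_\mu=\sqrt{H/p}\,m_\mu(0)$, so that $x_\mu(0)=\gamma\sqrt{p/B}\,z_\mu$. Before ranking, the $z_\mu$ are independent with unit variance and bounded moments. By the Berry--Esseen theorem, their distribution function is within $C/\sqrt H\le CB^{-6}$ of the Gaussian one. Hence, after ranking, w.h.p.:
\begin{itemize}
\item[(Z1)] $\sum z_\mu^2=(1+o(1))B$, $\sum z_\mu^4\le4B$, and at most $B^{3/5}$ of the $z_\mu$ exceed $\sqrt L$.
\item[(Z2)] Uniformly for $k\le L$, $z_k^2=(2+o(1))L$ and $z_{k+1}^{-2}-z_k^{-2}\ge B^{-1/10}$.
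\item[(Z3)] Every subinterval of $[1,2]$ of length $l\ge B^{-4/5}$ contains at least $clB$ of the $z_\mu$.
\end{itemize}
For the gap in (Z2), the expected number of pairs above $\sqrt{1.99L}$ and within $B^{-1/20}$ of each other is $O(B^{-0.04})$. The other assertions follow from the Markov, Chebyshev and Chernoff inequalities. On these events the analysis of $x$ is deterministic.

\section{Parallel processing from an uninformed start}

\subsection{Head, leader and cloud}

We cut the evolution into stages $k=0,\dots,K-1$, where $K=\lfloor c_0L\rfloor$. The symbol $\Lambda$ stands for any quantity $C^KL^C$. Only finitely many occur, and we choose $c_0\in(0,1/2)$ so small that all are at most $B^{1/100}$.

In stage $k$, the \emph{head} consists of the patterns $1,\dots,k$, the \emph{leader} is $k+1$, and the \emph{cloud} $\mathcal C$ consists of the others. Define
\[
U=\sum_{j\le k}x_j\xi^j,\quad y=x_{k+1},\quad s^2=p\sum_{\mathcal C}x_\mu^2,\quad
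Y=\frac y{m^*_{k+1}},\quad \sigma=\frac s{m^*_{k+1}},\quad w=\frac ys,
\]
\[
\rho(z)=d^{-k}\,\E\,G(z-U/s),\qquad \Gamma(w)=\int_0^w\rho-w\,[d\rho(0)+p\rho(w)] .
\]
The even function $\rho$ is the rescaled density of the field $U+sZ$ produced by the head and a Gaussian cloud. The leader is \emph{waiting} until the first time in the stage at which $|w|=B^{-3/8}$.

Let $\chi(\omega)=\prod_{\mu\le B}(d+p\cos\omega x_\mu)$ and $\omega_0=L^2/s$, and put
\[
\lambda=\frac{2p}\pi\int_0^{\omega_0}\chi\,d\omega,\qquad \kappa=\frac{p(3p-1)}{3\pi}\int_0^{\omega_0}\omega^2\chi\,d\omega .
\]
Small overlaps will obey $\dot x_\mu\approx(\lambda-1)x_\mu+\kappa x_\mu^3$. We remove the linear term by a scale $R$ and measure the cubic one by a clock $\tau$:
\[
\dot R=(\lambda-1)R,\quad R(0)=\gamma\sqrt{p/B},\qquad u=x/R,\qquad \dot\tau=2\kappa R^2,\quad\tau(0)=0 .
\]
Thus $u(0)=z$. Finally, with $A=\{\nu:1\le z_\nu\le2\}$, arithmetic effects are measured by
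\[
Q(v)=\sum_{\nu\in A}\sin^2v_\nu,\qquad \Err=\int_{\omega_0}^{B^3}e^{-pQ(\omega x)/4}\,\frac{d\omega}\omega .
\]
We work under the following conditions, and show in Sec.~IV\,C that they do not fail:
\begin{equation}\label{S}
\begin{gathered}
\sigma\ge d/2,\qquad \max_{\mathcal C}u_\mu^2\le4B^{1/10},\qquad B/2\le\sum_{\mathcal C}u_\mu^2\le2B,\\
-B^{-1/2}\le\tau\le1/L,\qquad \bar t\le B,\qquad \int_0^{\bar t}\Err\le B^{-7/8}.
\end{gathered}
\end{equation}

\begin{lemma}\label{cloud}
Let $0<d<2/3$. As long as (\ref{S}) has held, the following are true, uniformly in time and in $k$.

(i) The leader, the cloud and the clock obey
\begin{align}
\dot Y+Y&=\gamma\int_0^w\rho+o(1),\qquad \dot\sigma+\sigma=\gamma\,[d\rho(0)+p\rho(w)]+o(1),\label{Ys}\\
\sigma\dot w&=\gamma\,\Gamma(w)+o(w^3)\qquad\text{if }w\ge B^{-3/8},\label{w}\\
\dot\tau&=\frac{\gamma(3p-1)}{3p\,\sigma\sum_{\mathcal C}u_\mu^2}\,\big[-d\rho''(0)-p\rho''(w)+o(1)\big].\label{tau}
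\end{align}

(ii) For the cloud and for a waiting leader, $\zeta_\mu=u_\mu(1+\tau u_\mu^2)^{-1/2}$ satisfies $|\zeta_\mu-z_\mu|\le\Lambda B^{-3/8}$.

(iii) $\Err\le\Lambda B^{-5/4}$. On any time interval on which $\dot\tau\ge c/B$, we have $\int\Err\,d\bar t\le\Lambda B^{-19/20}$.
\end{lemma}

The proof is in Appendix B. Since $u_\mu^{-2}=\zeta_\mu^{-2}-\tau$, part (ii) says that pattern $\mu$ leaves the cloud when the clock reaches about $z_\mu^{-2}$. This is how the initial ranking is remembered. It also shows that a waiting leader has $y>0$.

\subsection{Recruitment of one clone}

Let $d\le2/5$ and $q=1/d\ge5/2$. Consider the conditions
\begin{equation}\label{Hk}
|x_j/m_j^*-1|\le0.02\quad(j\le k),\qquad d\,Y+\sigma\le0.98,\qquad\sigma\ge d/2 .
\end{equation}
They hold at the start of stage $0$, where $Y=o(1)$ and $\sigma=\gamma+o(1)$.

\begin{lemma}\label{stage}
Suppose (\ref{Hk}) holds at the start of stage $k$. As long as (\ref{S}) has held:

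(a) Conditions (\ref{Hk}) persist, and $|\dot x_j+x_j-m_j^*|\le0.015\,m_k^*$ for $j\le k$.

(b) $|\dot\tau|\le C/B$, and $\dot\tau\ge c/B$ when $w\le1/2$.

(c) $\dot w\ge cw^3$ when $B^{-3/8}\le w\le q$.

(d) There is $T=T(d)\ge1$ such that, a time $T$ after $w$ first reaches $q$, conditions (\ref{Hk}) hold with $k+1$ in place of $k$.
\end{lemma}

We end stage $k$ at the time given in (d).

\medskip
\pf We first bound the influence of the head under (\ref{Hk}). Its first non-blank entry has index $k+1-n$ with probability $d^k(q-1)q^{n-1}$. On that event $U$ has the sign of this entry, and
\[
|U|/m^*_{k+1}\ge v_n:=0.98q^n-1.02(q^{n-1}+\dots+q).
\]
Here $v_1=0.98q$ and $v_{n+1}-v_n=q^n(0.98q-2)\ge0.45q^n$. Since $Y+q\sigma\le0.98q$ and $\sigma\le1$,
\[
(|U|-y)/s\ge b_n,\qquad b_1=q,\qquad b_n=q+0.45q^{n-1}\quad(n\ge2).
\]
Write $[\psi]=\sum_{n\ge1}q^{n-1}\psi(b_n)$ and $\bar\Phi(b)=\mathbb P(Z>b)$. For $\psi=G,G'',\bar\Phi$, logarithmic differentiation shows that each $q^n(q-1)\psi(b_n)$ decreases on $q\ge5/2$. At $q=5/2$ one has $[G]<0.0475$, $[G'']<0.274$ and $[\bar\Phi]<0.0066$. Write $\rho=G+\rho_1$, where $\rho_1$ is the contribution of $U\ne0$. For $|z|\le w$ we obtain
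\begin{equation}\label{rho1}
0\le\rho_1(z)\le(q-1)[G]\le0.18d,\qquad 0\le\rho_1''(z)\le(q-1)[G'']\le0.42,\qquad
\gamma\int_0^w\rho_1\le(q-1)[\bar\Phi]\le0.01 .
\end{equation}
If $w\ge1$, one sign of $U$ contributes to $\rho_1(w)$ at most $e^{-2w|U|/s}\le e^{-7}$ times the other. As $\rho_1$ is even and convex on $[-w,w]$, this gives
\begin{equation}\label{rho2}
\rho_1(0)\le\rho_1(z)\le\rho_1(w)\le d/10\qquad(w\ge1,\ |z|\le w).
\end{equation}

(a) For $j\le k$ we have $\E[\xi^j\sign U]=m_j^*$, and $\xi^j=0$ when $U=0$. If $U\ne0$, an adapted $g$ can differ from $\sign U$ only when the cloud contributes at least $|U|-y-\eta$ against $U$. Cloud coordinates are at most $CsB^{-9/20}$, so by Berry--Esseen this has probability at most $m_k^*[\bar\Phi]+\Lambda B^{-9/20}$. Lemma \ref{flow} now gives the bound on $\dot x_j+x_j-m_j^*$.

Next, the function $d\int_0^wG+d+pG(w)$ equals $1$ at $0$ and has derivative $(d-pw)G(w)$, so it is at most $1+d^2/(2p)\le17/15$. By (\ref{Ys}) and (\ref{rho1}), the sum of $d\,Y+\sigma$ and its derivative is at most $\gamma(17/15+0.072)+0.004+o(1)<0.97$. Also $\dot\sigma+\sigma\ge\gamma d-o(1)$. Thus the derivative points strictly inward on every face of (\ref{Hk}).

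(b) By (\ref{rho1}), $|\rho''|\le C$ on $[0,w]$, and $-\rho''(z)\ge0.58-\frac32z^2$ for $0\le z\le\min(w,1)$. Now use (\ref{tau}).

(c) Taylor's formula gives
\[
\Gamma(w)=-\int_0^w\rho''(z)J(z)\,dz,\qquad J(z)=(w-z)\Big(pw-\frac{w-z}2\Big)\ge0 .
\]
We have $\int J=(3p-1)w^3/6$ and $\int z^2J=(5p-1)w^5/60\le\frac{w^2}4\int J$. So $\Gamma(w)\ge(0.58-0.375)\int J$ for $w\le1$. For $1\le w\le q$, (\ref{rho2}) gives
\[
\Gamma(w)\ge\Gamma_*(w):=\int_0^wG-w\,[d+pG(w)+pd/10].
\]
The derivative of $\Gamma_*$ has the sign of $d+pw^2-d(1+p/10)e^{w^2/2}$, which is concave in $w^2$ and positive at $w=1$. Hence the minimum of $\Gamma_*$ on $[1,q]$ is at an endpoint. There
\[
\Gamma_*(1)\ge0.855-0.764-0.025>0.06,\qquad \Gamma_*(q)\ge1.237-1-0.066-0.1>0.06 .
\]
Now use (\ref{w}).

(d) By (c), once $w$ reaches $q$ it cannot go below $q$. Then (\ref{Ys}), (\ref{rho1}) and (\ref{rho2}) give
\[
0.987\le\dot Y+Y\le1.011,\qquad \dot\sigma+\sigma\le\gamma d\,(1+0.066+0.1)+o(1)<0.94d .
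\]
After a time $T(d)$, therefore, $|Y-1|<0.02$ and $d/2\le\sigma\le0.95d$. In the variables of stage $k+1$, $Y$ becomes $o(1)$ and $\sigma$ becomes $(1+o(1))\sigma/d$. \epf

\subsection{The whole cascade}

We show that (\ref{S}) holds until stage $K-1$ ends. The bound on $\sigma$ is covered by Lemma \ref{stage}(a). By continuity, it suffices to improve each of the other bounds, assuming that (\ref{S}) has held so far.

By Lemma \ref{stage}, each stage consists of one interval on which $\dot\tau\ge c/B$, followed by one of length at most $C$. Hence $\tau\ge-CK/B$, and Lemma \ref{cloud}(iii) gives $\int\Err\le\Lambda B^{-19/20}$.

While the leader of stage $k$ waits, $\tau=\zeta_{k+1}^{-2}-u_{k+1}^{-2}\le z_{k+1}^{-2}+\Lambda B^{-3/8}$. After the wait, the stage lasts at most $CB^{3/4}$ by Lemma \ref{stage}(c),(d). So throughout stage $k$,
\begin{equation}\label{taub}
\tau\le z_{k+1}^{-2}+CB^{-1/4}=\frac{1+o(1)}{2L}.
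\end{equation}
It follows that $\bar t\le CB/L$, and in particular every stage ends. For $\mu$ in the cloud, (Z2) gives
\[
u_\mu^{-2}=\zeta_\mu^{-2}-\tau\ge z_{k+2}^{-2}-z_{k+1}^{-2}-CB^{-1/4}\ge\tfrac12B^{-1/10}.
\]
Finally, if $z_\mu\le\sqrt L$ then $|u_\mu^2-\zeta_\mu^2|\le3|\tau|\zeta_\mu^4$ by (\ref{taub}). The other cloud members contribute $O(B^{7/10})$ to $\sum u_\mu^2$. By (Z1), $\sum_{\mathcal C}u_\mu^2=(1+o(1))B$. This closes the argument.

We can now read off the time. During the first wait $\rho=G$, $w=o(1)$ and $\sigma=\gamma+o(1)$, so (\ref{tau}) gives $\dot\tau=(1+o(1))(3p-1)/(3pB)$. This wait ends with $u_1^2$ of order $B^{1/4}$, hence with $\tau=(1+o(1))/(2L)$. Therefore
\begin{equation}\label{wait}
\text{the first wait ends at }\bar t=(1+o(1))T_B,\text{ and until then }\max_\mu|x_\mu|\le CB^{-3/8}.
\end{equation}
By (\ref{taub}) the clock gains only $o(1/L)$ afterwards. So the last stage also ends at a time $\bar t_1=(1+o(1))T_B$.

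At that time (\ref{Hk}) holds with $k=K$, and the coordinates beyond $K$ have norm at most $Cd^K$. For fixed $j$, Lemma \ref{stage}(a) gives $\dot x_j+x_j=m_j^*+o(1)$ during the last $K/2$ stages, whose total duration diverges. Hence
\begin{equation}\label{reach}
|x(\bar t_1)-m^*|=o(1).
\end{equation}

\subsection{The hierarchy is not undone}

After $\bar t_1$ we lose control of the cloud, and must exclude that disorder in the deep levels climbs back up. We use the following static estimate.

\begin{lemma}\label{rigid}
Let $0<d<1/2$. For each $\delta>0$ there is $\varepsilon>0$, independent of $B$, with this property. If a continuous path $v$ starts within $\varepsilon$ of $m^*$, and satisfies $\dist(v,\Z)\le\varepsilon$ and $|v|\ge|m^*|-\varepsilon$ throughout, then it stays within $\delta$ of $m^*$.
\end{lemma}

\pf Couple three rows $\xi,\xi',\xi''$, independently in each coordinate, as follows. The triple is $(0,0,0)$ with probability $d^2$, each permutation of $(0,1,-1)$ with probability $pd/2$, and each of the six non-constant elements of $\{\pm1\}^3$ with probability $p(1-2d)/6$. Each row has the right law. In any two rows the blanks are independent, and the entries have correlation $-\vartheta$, where $\vartheta=(1+d)/3<1/2$.

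Take the one-coordinate orthonormal basis formed by $1$, $\xi^\mu/\sqrt p$ and an even function. In this basis the correlation between two rows is diagonal, with eigenvalues $1,-\vartheta,0$. Let $g=\sign(\xi\cdot v)$ and $F=\E[\xi g]$, and define $g',g''$ from the other rows. Since $g$ is odd, its expansion in the product basis gives
\[
\E[gg']=-\sum_{|I|\text{ odd}}(\vartheta/p)^{|I|}\,\E\Big[g\prod_{\mu\in I}\xi^\mu\Big]^2\le-\frac{\vartheta|F|^2}p .
\]
The expression $1+gg'+gg''+g'g''$ is non-negative on $[-1,1]^3$. Hence
\begin{equation}\label{nae}
4\,\mathbb P(\xi\cdot v>0,\ \xi'\cdot v>0,\ \xi''\cdot v>0)\le1-|F|^2/|m^*|^2 .
\end{equation}
In particular $N(v)=F\cdot v\le|m^*||v|$, so $\Z$ lies in the ball of radius $|m^*|$.

Now take vectors $v$, of any dimensions, with $\dist(v,\Z)\to0$ and $|v|\ge|m^*|-o(1)$, arranged so that $v_1\ge v_2\ge\dots\ge0$. By (\ref{supp}), each of $|v|^2$, $N(v)$ and $|F|^2$ tends to $|m^*|^2$. The probability in (\ref{nae}) therefore tends to $0$. Along a subsequence, $v_j\to a_j$ for every $j$. By Lindeberg's theorem, the three sums converge jointly in law to $(\xi\cdot a,\xi'\cdot a,\xi''\cdot a)$ plus an independent Gaussian vector with variances $p(|m^*|^2-|a|^2)$ and correlations $-\vartheta$. This limit gives no mass to the open positive octant. As $\vartheta<1/2$, the Gaussian part must vanish, so $v\to a$ in $\ell^2$.

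Suppose $a_j<\sum_{l>j}a_l$ for some $j$, and let $n$ be least with $a_{j+1}+\dots+a_n>a_j$. Then $a_j$, $\sum_{j<l<n}a_l$ and $a_n$ satisfy the three strict triangle inequalities. Assign to these three groups of coordinates the triples $(1,1,-1)$, $(1,-1,1)$ and $(-1,1,1)$. Assign $(0,0,0)$ to all other coordinates up to a large index. This event has positive probability, and given it the three sums are positive with probability close to one, a contradiction.

So $a_j\ge\sum_{l>j}a_l$ for all $j$, and consequently $N(a)=a\cdot m^*$. Since $N(a)=|a|^2=|m^*|^2$, we get $a=m^*$. Thus, for small $\varepsilon$, the decreasing rearrangement of $(|v_\mu|)$ is close to $m^*$ along the whole path. The $m_j^*$ are positive and distinct, so by continuity the labels and signs of any prescribed number of largest coordinates cannot change. \epf

\noindent\emph{Proof of Theorem \ref{main}.} By (\ref{reach}) and Lemmas \ref{mono} and \ref{rigid}, $|x-m^*|=o(1)$ from $\bar t_1$ until $t=H^3$. At that time $m(\infty)=x+o(1)$. If $B\ge\log^2H$, then $\bar t-t=o(T_B)$. So $\bar t_1$ corresponds to $t_1=(1+o(1))T_B$ and $r(t_1)=1-o(1)$, and the assertions about $t_1$ follow from Sec.~IV\,C.

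For the configuration, fix $j$ and let $a=(m_1^*,\dots,m_j^*,0,\dots)$. By Hoeffding's inequality, the law of large numbers holds uniformly over all choices of $j$ patterns. Hence
\[
\frac1H\sum_i\big(|a\cdot\xi_i|-(a\cdot\xi_i)h_i(\infty)\big)=N(a)-a\cdot m(\infty)+o(1)=o(1).
\]
Outside $(d^j+o(1))H$ sites, $a\cdot\xi_i$ has the sign $h_i^*$ and modulus at least $m_j^*$. Now let $j\to\infty$. \epf

\section{Raising the dilution: the thresholds $1/2$ and $2/3$}

\subsection{Markovian dilution: proof of Theorem \ref{markov}}

By Theorem \ref{main} and induction, it suffices to treat one step, from $d_-$ to $d<1/2$. Below, $p,m^*,\Z,N$ refer to $d$. Erasure multiplies the overlaps by $p/(1-d_-)$, up to an error of mean square at most $B/H$. The new run therefore starts at $m(0)=a+o(1)$, where $a_j=pd_-^{\,j-1}$. Apply Lemma \ref{flow} with $r_0=1$, and put
\[
\theta=e^t-1,\qquad X(\theta)=(1+\theta)x,\qquad\text{so that}\quad dX/d\theta=f .
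\]
Fix $\varepsilon>0$. We have $a_j>\sum_{l>j}a_l$ for all $j$. So when $x$ is close to $a$, an adapted $g$ equals the first non-blank entry of $\xi$ with probability close to one. Hence there is a fixed $b>0$ such that $|f-m^*|\le\varepsilon$ for $\theta\le b$.

Consider the mean velocity $D(\theta)=[X(\theta+b)-X(\theta)]/b$, which is within $\eta$ of $\Z$. By (\ref{subg}), for bounded $\theta,\theta'$,
\[
f(\theta)\cdot X(\theta)\ge N(X(\theta))-o(1)\ge f(\theta')\cdot X(\theta)-o(1).
\]
Adding the two inequalities for the pair $\theta,\theta+b$ gives
\[
\frac{b^2}2\frac{d|D|^2}{d\theta}=[f(\theta+b)-f(\theta)]\cdot[X(\theta+b)-X(\theta)]\ge-o(1).
\]
So $|D|\ge|m^*|-\varepsilon-o(1)$ on every bounded interval. Given $\delta>0$, Lemma \ref{rigid} then yields $|D-m^*|\le\delta$ there, provided $\varepsilon$ is small. Since $X(nb)=X(0)+b\sum_{i=0}^{n-1}D(ib)$, we get $|x-m^*|\le2\delta$ at $\theta=nb$ for a large fixed $n$. As $\delta$ is arbitrary, Lemmas \ref{mono} and \ref{rigid} give $|m(\infty)-m^*|=o(1)$. The assertion on the configuration follows as in Theorem \ref{main}.

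The last claim is the stability criterion of \cite{source}. If $d>1/2$, then $m_1^*<\sum_{j>1}m_j^*$. So for $m$ close to $m^*$, the event $\xi^1=1$, $\xi\cdot m<-\eta$ has probability at least $c$. By Lemma \ref{flow}, a fixed point with these overlaps has $m_1\le p-c$, which is impossible if $m$ is close enough to $m^*$. \epf

\subsection{Onset of retrieval: proof of Theorem \ref{thr}}

By the central limit theorem, $N(a)\to\gamma\sqrt p$ for unit vectors with $\max_\mu|a_\mu|\to0$.

\emph{The case $d<2/3$.} We run stage $0$ only. Here $\rho=G$ and $\Gamma(w)=(3p-1)w^3/6+O(w^5)$, and (\ref{Ys}) keeps $\sigma$ in $[d/2,1]$. So parts (b) and (c) of Lemma \ref{stage} hold with both $1/2$ and $q$ replaced by a small constant $w_0$. End the stage a fixed time $T$ after $w$ reaches $w_0$. The argument of Sec.~IV\,C, with $K=1$, shows that (\ref{S}) and (\ref{wait}) hold, and that the stage ends at $\bar t_1=(1+o(1))T_B$.

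During the last $T$ units of time, $(Y,\sigma)$ follows the Lipschitz planar system (\ref{Ys}) up to $o(1)$. Moreover $N(x/|x|)=\mathcal N(w)+o(1)$, where
\[
\mathcal N(w)=\frac{\E|w\xi^1+Z|}{\sqrt{w^2+1/p}}=\gamma\,\frac{d+pG(w)+pw\int_0^wG}{\sqrt{w^2+1/p}},\qquad
\mathcal N'(w)=\frac{\gamma\,\Gamma(w)}{(w^2+1/p)^{3/2}} .
\]
Along the planar system $\sigma\dot w=\gamma\Gamma(w)$, so $\mathcal N(w)\ge\mathcal N(w_0)>\mathcal N(0)=\gamma\sqrt p$. By (\ref{subg}), the derivative of $|x|$ is at least $N(x/|x|)-|x|-o(1)$. For large $T$ this gives $|x(\bar t_1)|\ge\gamma\sqrt p+c$. By Lemma \ref{mono} and (\ref{supp}), both $|x|$ and $N(x/|x|)$ exceed $\gamma\sqrt p+c/2$ at all later times. Hence $\max_\mu|x_\mu|$ stays bounded below. Together with (\ref{wait}), this proves the claims for $d<2/3$.

\emph{The case $d\ge2/3$.} The Cusa--Huygens inequality gives $\sin v<v(2+\cos v)/3\le v(d+p\cos v)$ for $v>0$. So $\log(d+p\cos v)+pv^2/2$ is strictly increasing on $v>0$, and $d+p\cos v>e^{-pv^2/2}$ for $v\ne0$. For a unit vector $a$ and any $\mu$,
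\[
N(a)=\frac2\pi\int_0^\infty\Big[1-\prod_\nu(d+p\cos\omega a_\nu)\Big]\frac{d\omega}{\omega^2}\le\gamma\sqrt p-\Delta(a_\mu),
\]
where
\[
\Delta(v)=\frac2\pi\int_0^\infty\big[d+p\cos\omega v-e^{-pv^2\omega^2/2}\big]e^{-p\omega^2/2}\frac{d\omega}{\omega^2}
\]
is continuous and positive for $v\ne0$. In particular $\Z$ lies in the ball of radius $\gamma\sqrt p$.

Initially $|x|=\gamma\sqrt p+o(1)$ and all coordinates are $o(1)$. The point $F=\E[\xi\sign(\xi\cdot x(0))]$ of $\Z$ has $F\cdot x(0)=\gamma^2p+o(1)$, so $|F-x(0)|=o(1)$. Lemma \ref{mono} with $\bar t_1=0$, together with (\ref{supp}), gives $N(x/|x|)\ge\gamma\sqrt p-o(1)$ at all times. Hence $\max_\mu|x_\mu|=o(1)$ uniformly, and the same holds for $m$. \epf

\section{Summary and outlooks}

We have shown that, at zero noise and in the regime (\ref{regime}), the network of \cite{source} organizes its parallel response by itself. For $0<d\le2/5$ it turns the ranking of microscopic initial fluctuations into the full hierarchy of responses. Markovian dilution then follows this hierarchy to every $d<1/2$. From an uninformed start, macroscopic retrieval ends at $d=2/3$, where the fourth cumulant of a pattern entry changes sign.

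Some questions remain. We expect Theorem \ref{main} to hold for all $d<1/2$, but have not proved it. The restriction to $2/5$ enters only through the numerical bounds of Lemma \ref{stage}. For a direct start with $2/5<d<2/3$ we do not identify the final state. We show that $c\log B$ levels are built, but only that a diverging number of them persist. The exponent $1/12$ has not been optimized, and fast noise and antigen fields are not treated.

\section*{Appendix A: Proof of Lemma \ref{flow}}

Each flip raises $H|m|^2/2$ by at least $2/H$, and $|m|^2\le B$. So there are at most $BH^2/4$ flips. They occur at rate at least one until the dynamics stops, so the mean stopping time is $o(H^3)$.

Let $\hat h_i$ be the value that helper $i$ would take if updated, and let $f=H^{-1}\sum_i\xi_i\hat h_i$. Then $\mathcal M(t)=m(t)-m(0)-\int_0^t(f-m)$ is a martingale. Its coordinates have jumps at most $2/H$, and predictable variation growing at rate at most $4/H$. A martingale from $0$ with jumps at most $b$ and predictable variation at most $v$ ever exceeds $a$ in modulus with probability at most $2\exp[-a^2/(2v+2ab)]$ \cite{geer}. Hence w.h.p.\ every coordinate oscillates by at most $C\log H\sqrt{l/H}$ on each interval $[0,l]$ with $l=2^{-j}\in[1/H,1]$. The same holds, with $l=1$, on each $[n,n+1]$ with $n\le H^3$.

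Define $x$ by $rx=e^{-t}m(0)+\int_0^te^{t'-t}f(t')\,dt'$. Since $dr/dt=1-r$ and $d\bar t/dt=1/r$, we have $\dot x=f-x$. Also $m-rx=\int_0^te^{t'-t}d\mathcal M(t')$ and $r\ge c\max\{\min(t,1),1/H\}$. Integration by parts bounds each coordinate of $m-rx$ by $C\log H\sqrt{r/H}$. Therefore
\[
\|m/r-x\|_1\le\frac{CB\log H}{\sqrt{Hr_0}}\le CB^{3/4}H^{-1/4}\log H=o(\eta).
\]
Further, $|\varphi_i-\xi_i\cdot m|/r\le B/(Hr_0)=o(\eta)$. So $\hat h_i=\sign(\xi_i\cdot x)$ whenever $|\xi_i\cdot x|>\eta$.

For a unit vector $a$, let $\psi(\xi)=(a\cdot\xi)\sign(\xi\cdot x)$ if $|\xi\cdot x|>\eta$, and $\psi(\xi)=|a\cdot\xi|$ otherwise. Then $a\cdot f\le H^{-1}\sum_i\psi(\xi_i)$, while $\E\psi$ is the maximum of $a\cdot\E[\xi g]$ over adapted $g$. The level sets of $\psi$ are Boolean combinations of a bounded number of half-spaces, so as $a,x$ vary they form a class of VC dimension $O(B)$. For such a class, the expected largest difference between empirical frequencies and probabilities is $O(\sqrt{B/H})$ \cite[Thm.~8.3.23]{vers}. As $|\psi|\le\sqrt B$ and $B/\sqrt H=o(\eta)$, w.h.p.\ $H^{-1}\sum_i\psi(\xi_i)\le\E\psi+\eta$ for all $a,x$. By convex separation, $f$ is within $\eta$ of $\{\E[\xi g]:g\text{ adapted to }x\}$. The last two claims follow in the same way, with $m$ in place of $f$ and with $x=0$ and $x=m$ respectively. \epf

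\section*{Appendix B: Proof of Lemma \ref{cloud}}

Under (\ref{S}) we have $1/\Lambda\le s\le2$ and $\omega_0\le\Lambda$. The scale $R$ is comparable to $s/\sqrt B$. Cloud coordinates are at most $CsB^{-9/20}$, so $\sum_{\mathcal C}x_\mu^4\le CB^{-9/10}$.

\medskip\noindent\emph{1. Removing high frequencies.} Let $\chi_\mu$ be $\chi$ without its $\mu$th factor. We claim that
\begin{equation}\label{e}
\dot x+x=F+e,\qquad F_\mu=\frac{2p}\pi\int_0^{\omega_0}\sin(\omega x_\mu)\chi_\mu(\omega)\frac{d\omega}\omega,\qquad|e|\le\Lambda(B^{-2}+\Err).
\end{equation}
We smooth as in Esseen's method. Put $S=\xi\cdot x$, $\epsilon=B^{-2}\ge\eta$ and $g_\epsilon=\E_Z\sign(S+\epsilon Z)$. An adapted $g$ satisfies $|g-g_\epsilon|\le4G(S/\epsilon)$. For a unit vector $a$, split according to whether $|a\cdot\xi|\le L$ and use Hoeffding's inequality. This gives
\[
|\E[\xi(g-g_\epsilon)]|\le4L\,\E G(S/\epsilon)+B^{-2}.
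\]
Since $|d+p\cos v|\le\exp(-\frac p2\sin^2v)$ and $\epsilon G(\epsilon\omega)\le1/\omega$,
\[
\E G(S/\epsilon)=\gamma\epsilon\int_0^\infty\chi(\omega)G(\epsilon\omega)\,d\omega\le\epsilon\omega_0+\Err+B^{-2}.
\]
Next, $\E[\xi^\mu g_\epsilon]=\frac{2p}\pi\int_0^\infty\sin(\omega x_\mu)\chi_\mu G(\epsilon\omega)\,d\omega/\omega$. With $\bar Q=\sum_{\mu\le B}\sin^2\omega x_\mu\ge Q(\omega x)$, the vector $(\sin(\omega x_\mu)\chi_\mu)_\mu$ has norm at most $C\bar Q^{1/2}e^{-p\bar Q/2}\le Ce^{-pQ(\omega x)/4}$. So the frequencies above $\omega_0$ contribute at most $C\Err+B^{-2}$ in norm. Dropping $G(\epsilon\omega)$ below $\omega_0$ costs $C\epsilon^2\omega_0^2$. This proves (\ref{e}).

\medskip\noindent\emph{2. Proof of (ii).} For small $v$, $\sin v/(d+p\cos v)=v+(3p-1)v^3/6+O(v^5)$. For the cloud and a waiting leader, therefore, $F_\mu=\lambda x_\mu+\kappa x_\mu^3+O(\Lambda|x_\mu|^5)$, that is,
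\[
\dot u_\mu=\tfrac12\dot\tau u_\mu^3+O(\Lambda B^{-2}|u_\mu|^5)+e_\mu/R .
\]
These coordinates have had $u_\mu^2\le2B^{1/4}$, and hence $1+\tau u_\mu^2\ge1/2$, since time $0$. As $\dot\zeta_\mu=(\dot u_\mu-\frac12\dot\tau u_\mu^3)(1+\tau u_\mu^2)^{-3/2}$,
\[
|\dot\zeta_\mu|\le\Lambda\big(B^{-2}|u_\mu|^5+\sqrt B\,|e_\mu|\big).
\]
Integrating and using (\ref{S}) gives (ii). For $\nu\in A$ we have $u_\nu=\Psi_\tau(\zeta_\nu)\le3$, where $\Psi_\tau(z)=z(1-\tau z^2)^{-1/2}$. In the Euclidean norm restricted to $A$ we thus also get
\begin{equation}\label{A}
|\dot\zeta|_A\le\Lambda(B^{-3/2}+\sqrt B\,\Err),\qquad|\zeta-z|_A\le\Lambda B^{-3/8}.
\end{equation}

\medskip\noindent\emph{3. Proof of (iii).} Put $\theta=\omega R$, so that $\omega x=\theta u$. Call $(\bar t,\theta)$ \emph{resonant} if $Q(\theta u(\bar t))\le L^2$. Non-resonant frequencies contribute $O(B^{-3})$ to $\Err$. We show that resonances are isolated.

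Take two resonant points $(\bar t',\theta')$ and $(\bar t'',\theta'')$, with clock values $\tau',\tau''$. Set
\[
a=\theta'-\theta'',\qquad b=\theta''(\tau'-\tau''),\qquad n=|a|+|b|,\qquad W=\theta'\Psi_{\tau'}-\theta''\Psi_{\tau''},
\]
and suppose $|a|\le B^{3/4}$ and $|b|\le B^{1/5}$. Since $\tau',\tau''=o(1)$, on a neighbourhood of $[1,2]$ we have
\[
dW/dz=a+\tfrac32bz^2+o(n).
\]
At $z=1$ or at $z=2$ this has modulus at least $cn$. So $cn\le|dW/dz|\le Cn$ on a subinterval of $[1,2]$ of length $c$. Cut it into pieces of length comparable to $1/\max(1,n)$, on each of which $W$ varies by less than $1$. On a piece, the points where $\dist(W,\pi\mathbb Z)<c'\min(1,n)$ form one interval, of at most half its length if $c'$ is small. So each piece contains an interval of a quarter of its length on which $|\sin W|\ge c\min(1,n)$. By (Z3),
\begin{equation}\label{QW}
Q\big((W(z_\nu))_\nu\big)^{1/2}\ge c\sqrt B\min(1,n).
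\end{equation}
On the other hand, $Q^{1/2}$ is subadditive and at most $|\cdot|_A$. By resonance, $Q^{1/2}\le2L$ at the vector $\theta'u(\bar t')-\theta''u(\bar t'')$. By (\ref{A}), this vector differs from $(W(z_\nu))_\nu$ by at most
\begin{equation}\label{diff}
\Lambda nB^{-3/8}+C\theta''|\zeta(\bar t')-\zeta(\bar t'')|_A .
\end{equation}
Whenever (\ref{diff}) is $o(\sqrt B\min(1,n))$, we conclude from (\ref{QW}) that
\begin{equation}\label{iso}
|a|+|b|\le CL/\sqrt B .
\end{equation}

This applies first when $\bar t'=\bar t''$. Thus at a fixed time, the resonant $\theta$ in any window of length $B^{3/4}$ have diameter at most $CL/\sqrt B$. Since $\theta=0$ is resonant and $\omega_0R\ge cL^2/\sqrt B$, there are none in $[\omega_0R,B^{3/4}]$. Summing over the later windows gives $\Err\le CL^2B^{-5/4}$.

Now take both times in an interval on which $\dot\tau\ge c/B$. By (\ref{A}) and the bound just proved, $|\dot\zeta|_A\le\Lambda B^{-3/4}$. Also $|\bar t'-\bar t''|\le CB|\tau'-\tau''|$. So the second term of (\ref{diff}) is at most $\Lambda|b|B^{1/4}$, and (\ref{iso}) holds again.

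For $\Theta=2^jB^{3/4}$, $j\ge0$, tile the strip $\Theta\le\theta\le2\Theta$ of the $(\theta,\tau)$ plane by rectangles of sides $B^{3/4}$ and $B^{1/5}/(2\Theta)\le1$. By (\ref{iso}), resonant points fill at most a fraction $CL^2B^{-1-3/4-1/5}$ of each rectangle. The range of $\tau$ has length at most $1$, there are $O(L)$ relevant strips, and $d\bar t\le CB\,d\tau$. Hence $\int\Err\,d\bar t\le CL^3B^{-19/20}$.

\medskip\noindent\emph{4. Proof of (i).} By (iii), $|e|\le\Lambda B^{-5/4}$. For $\omega\le\omega_0$, the cloud factors of $\chi$ have product $G(s\omega)+O(\Lambda B^{-9/10})$. Make this replacement in $F_{k+1}$, $\lambda$ and $\kappa$, and extend the integrals to infinity, which is harmless since $s\omega_0=L^2$. Fourier inversion, with $|\sin\omega y|\le\omega|y|$ for the first error term, gives
\begin{align*}
F_{k+1}/m^*_{k+1}&=\gamma\int_0^w\rho+O(\Lambda|w|B^{-9/10}),\\
\lambda s/m^*_{k+1}&=\gamma\,[d\rho(0)+p\rho(w)]+O(\Lambda B^{-9/10}),\\
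\kappa s^3/m^*_{k+1}&=-\tfrac16\gamma(3p-1)\,[d\rho''(0)+p\rho''(w)]+O(\Lambda B^{-9/10}).
\end{align*}
Summing $x_\mu\dot x_\mu$ over the cloud gives $\dot s+s=\lambda s+O(\Lambda B^{-9/10})$. This yields (\ref{Ys}). It also yields
\[
\sigma\dot w=\dot Y-w\dot\sigma=\gamma\Gamma(w)+O\big(\Lambda|w|B^{-9/10}+\Lambda B^{-5/4}\big),
\]
where the error is $o(w^3)$ for $w\ge B^{-3/8}$. Finally, (\ref{tau}) follows from $R^2=s^2/(p\sum_{\mathcal C}u_\mu^2)$. \epf

\end{document}
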